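# Softmax Sequential Attention Can Select the Worst Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Attention (Yasuda et al., 2023) selects features by repeatedly training a softmax mask and keeping the feature with the most attention. Its guarantees were proved for a variant with weight decay and no softmax, which is equivalent to Orthogonal Matching Pursuit (OMP). We show that they do not extend to the original, unregularized algorithm when each round is trained to convergence by gradient flow, starting from zero weights and a uniform mask. For least squares with the identity design and a unit response, the algorithm can select exactly the $k$ worst of $d$ features. On a design with condition number $1+o(1)$, its first choice can be the only feature with zero marginal gain. At polynomially small softmax temperature, again with the identity design, it can select $(1-o(1))d$ features that together explain an $o(1)$ fraction of the response. Unnormalized masks trained in the same way are optimal on every orthonormal design. The cause of the separation is that normalization favors features that are learned late. We quantify this bias for almost every response on an orthonormal design at sufficiently low temperature.

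## 1 Introduction

In feature selection for least squares, we are given a design $X\in\mathbb R^{N\times d}$ with unit columns, a response $y$, and a budget $k$. We seek $k$ columns that explain as much of $y$ as possible. Writing $P_S$ for the projection onto the span of the columns in $S$, we measure a set by

$$\mathrm{gain}(S)=\|P_Sy\|^2,\qquad \mathrm{loss}(S)=\|y\|^2-\mathrm{gain}(S).$$

OMP (Pati et al., 1993) obtains a constant fraction of the optimal gain when the sparse eigenvalues of $X^\top X$ are bounded below (Das & Kempe, 2011). When $X=I$, the marginal gain of feature $i$ is always $y_i^2$, and OMP is exactly optimal.

Yasuda et al. (2023) introduced *Sequential Attention*, which scores all candidates at once with a trainable softmax mask. They proved that it becomes OMP if the softmax is removed and suitably tuned weight decay is added. In their experiments, several masks perform alike and attention correlates with marginal gains. They left open how the softmax compares with other masks in theory. We show that it can be far worse, even when $X=I$.

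**Sequential Attention with gradient training.** Without regularization, every positive mask can be completed to a minimizer of the loss by rescaling the model weights. The selected feature therefore depends on which minimizer training reaches. We use the standard model of training, gradient flow.

> **Algorithm 1** (Sequential Attention, trained by gradient flow). Start with $S=\varnothing$ and repeat $k$ times:
>
> 1. Let $p_i(w)=1$ for $i\in S$ and $p_i(w)=e^{w_i}/\sum_{j\notin S}e^{w_j}$ for $i\notin S$. Let $L(\theta,w)=\frac12\|X(p(w)\circ\theta)-y\|^2$.
> 2. From $\theta=0$ and $w=0$, run $\dot\theta=-\nabla_\theta L$, $\ \dot w=-\eta\nabla_wL$ to convergence.
> 3. Add to $S$ a feature $i\notin S$ with the largest limiting $p_i$.

Plain gradient flow has $\eta=1$. A softmax temperature $T_0$ corresponds to $\eta=T_0^{-2}$. We also consider the *$\ell_2$-normalized* mask $p_i=w_i^2/\sum_{j\notin S}w_j^2$ and the *unnormalized* masks $|w_i|$, $w_i^2$ and $e^{w_i}$, all started from $w=\mathbf 1$. Convergence on our instances is part of what we prove.

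**Lower bounds.** Throughout, $K$ is a sufficiently large absolute constant.

**Theorem 1.1.** *Let $d\ge K$, $1\le k\le d/K$ and $X=I_d$. There is a unit vector $y$ such that, for every $\eta\ge1$, Algorithm 1 with the softmax or the $\ell_2$-normalized mask returns the set $S$ of the $k$ features with smallest marginal gain, and*

$$\mathrm{gain}(S)\le K\,\frac{k+\log d}{d}\cdot\max_{|S^*|=k}\mathrm{gain}(S^*).$$

*If the instance for $k=1$ is run with budget $d-1$, the resulting loss is at least $d/(K\log d)$ times the optimum.*

On this instance a uniformly random set obtains at least half of the optimal gain in expectation. Very small correlations bring the algorithm's ratio down to zero.

**Theorem 1.2.** *For $d\ge K$ there are a design with unit columns and a unit response with the following properties. All eigenvalues of $X^\top X$ are within $K\sqrt{\log d}/d$ of $1$. One feature is orthogonal to $y$, and every other feature alone has gain at least $1/d$. For every $\eta\ge1$, Algorithm 1 with the softmax or the $\ell_2$-normalized mask selects the orthogonal feature first.*

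In these two examples the signal is spread over many features. One might still hope for a guarantee when a few features explain almost all of $y$, or when the algorithm may exceed the budget. At low temperature both hopes fail.

**Theorem 1.3.** *Let $d>k\ge32$ and $X=I_d$. There are a unit vector $y$ and a set $S^*$ of $k$ features with $\mathrm{loss}(S^*)\le 8(d-k)/k^2$ such that, for every $\eta\ge d^K$, Algorithm 1 with the softmax mask selects all $d-k$ features outside $S^*$ before any feature in $S^*$.*

For $d=2k$, the algorithm returns the complement of the optimal set. Its loss is at least $1-8/k$, while the optimum is at most $8/k$. For $\sqrt d\ll k\ll d$, it selects $(1-o(1))d$ features whose total gain is $o(1)$. By rescaling, Theorem 1.3 also holds for plain gradient flow with a response of norm $\mathrm{poly}(d)$, with gains and losses measured relative to $\|y\|^2$.

**What attention measures.** Let $U=\frac12\sum_{i\notin S}\theta_i^2$. The softmax logits satisfy

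$$w_i(t)=\eta\Big(\tfrac12\theta_i(t)^2-\int_0^t p_i\,dU\Big).\tag{1}$$

A feature is credited for its own weight. It is also charged for the growth of all weights, in proportion to the attention it holds at the time. A weak feature holds little attention while the strong features are being fitted, so it avoids most of the charge. When it is finally fitted, it can overtake them. Theorem 3.2 turns this into an inequality for all responses with distinct nonzero magnitudes, when $X=I$ and $\eta$ is large.

**Normalization versus overparameterization.** Unnormalized masks have no such charge. They rank features by the magnitudes of their fitted coefficients, and are optimal on all orthonormal designs (Proposition 2.1). In particular, $w_i^2$ solves the instance of Theorem 1.1 exactly, whereas $w_i^2/\sum_jw_j^2$ returns the worst possible set.

### 1.1 Related work

The analysis of Yasuda et al. (2023) rests on the correspondence between weight decay on a Hadamard product and the LASSO (Hoff, 2017). Axiotis & Yasuda (2023) extended the equivalence with OMP to strictly convex losses and groups of features. Yasuda et al. (2024) related further masks, including the unnormalized exponential, to nonconvex regularizers and studied their global minima. These are positive results about explicitly regularized objectives, and our bounds are consistent with them.

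The closest work on training dynamics is by Varre et al. (2026). They study gradient flow on a full value matrix times a softmax vector, and show that it preserves the order of the attention weights and polarizes them. We use their device of comparing $e^{-w_i}$ with $e^{-w_j}$ in the early part of training. In our model each feature has its own residual, and the order can later reverse.

Conservation laws for unnormalized products are standard (Du et al., 2018; Woodworth et al., 2020). Li et al. (2022) relate path independence of the learned parameters to a commutativity condition on the parameterization. Learning in stages is known for diagonal linear networks (Berthier, 2023; Pesme & Flammarion, 2023) and for attention heads (Yüksel et al., 2026). The analyses of diagonal networks use a mirror-flow description. We lack one here and argue from energy dissipation.

Finally, softmax weights have been observed to disagree with other measures of importance in language tasks (Jain & Wallace, 2019) and in architecture search (Wang et al., 2021). We know of no earlier lower bound on the quality of the features selected by a gradient-trained softmax mask.

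## 2 Preliminaries

**Notation.** Norms are Euclidean unless marked otherwise. We write $x_-=\max(-x,0)$ and $s\wedge t=\min(s,t)$. The coefficient vector is $\beta=p\circ\theta$, and $g=X^\top(y-X\beta)$ is the negative gradient in $\beta$.

**The training dynamics.** Put $v_i=\theta_ig_i$ and $\mu=\sum_{i\notin S}p_iv_i$. For the softmax and $i\notin S$,

$$\dot\theta_i=p_ig_i,\qquad \dot w_i=\eta\,p_i(v_i-\mu),\qquad \dot U=\mu.\tag{2}$$

This gives (1) and shows that $\sum_{i\notin S}w_i$ remains zero. For every mask,

$$-\dot L=\|\dot\theta\|^2+\eta^{-1}\|\dot w\|^2,\tag{3}$$

so the parameters cannot blow up in finite time.

We use two reductions. First, the flow for $(Ry,\eta)$ equals the flow for $(y,R^2\eta)$ with $\theta$ multiplied by $R$. Second, when $X=I$, the selected coordinates decouple from the rest. Each round is then the first round of the instance formed by the unselected features.

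**Unnormalized masks.** The usual conservation law gives the following baseline.

**Proposition 2.1.** *Let $X$ have full column rank, let $\kappa$ be the condition number of $X^\top X$, and let $\hat\beta$ be the least squares solution. With a mask $\varphi(w_i)\in\{|w_i|,w_i^2,e^{w_i}\}$ and any $\eta>0$, Algorithm 1 selects $k$ coordinates of largest $|\hat\beta_i|$. Its loss is at most $\kappa$ times the optimum.*

*Proof.* For $i\notin S$ we have $\dot\theta_i=\varphi(w_i)g_i$ and $\dot w_i=\eta\varphi'(w_i)\theta_ig_i$. Hence $F(w_i)=\eta\theta_i^2/2$, where $F(w)=\int_1^w\varphi/\varphi'$. So $w_i\ge1$, and $|\beta_i|=\varphi(w_i)\sqrt{2F(w_i)/\eta}$ is a strictly increasing, unbounded function of $w_i$.

All mask entries are at least $1$, so $\dot L\le-\|g\|^2$ and $\beta\to\hat\beta$ in every round. This proves the first claim. Let $\hat\beta_S$ be $\hat\beta$ with the unselected coordinates set to zero. For every $k$-sparse $\beta^*$,

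$$\|X(\hat\beta-\hat\beta_S)\|^2\le\lambda_{\max}(X^\top X)\,\|\hat\beta-\beta^*\|^2\le\kappa\|X(\hat\beta-\beta^*)\|^2.$$

Adding $\|X\hat\beta-y\|^2$ and using $\kappa\ge1$ proves the second claim. ∎

## 3 Lower bounds for least squares

### 3.1 Strong and weak features

Our first instances have $m$ *strong* and $k$ *weak* features, with $d=m+k$. Fix $a>0$, $\rho\in(0,1/3]$ and $\chi\in\{0,1\}$. Let $X^\top X$ have unit diagonal, the entry $-\chi\rho/m$ between each strong and each weak feature, and zeros elsewhere. Its eigenvalues are $1$ and $1\pm\chi\rho\sqrt{k/m}$. Let $y=X\beta^*$, where $\beta^*$ equals $a$ on strong features and $b=\rho a$ on weak features.

**Lemma 3.1 (Reversal).** *There is an absolute constant $K_0$ for which the following holds. Let $A=da$, $B=db$ and $\Gamma=1+\log(1+A^2)$. Suppose that $1\le k\le d/8$, $\eta\ge1$ and*

$$B^2\ge K_0\,(\Gamma+kA^2/d).\tag{4}$$

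*With $S=\varnothing$ and the softmax or the $\ell_2$-normalized mask, the flow converges. In the limit, each weak feature has more than twice the attention of each strong feature.*

The proof is in Appendix A.1.

*Proof of Theorem 1.1.* Take $\chi=0$, $\rho^2=K_1(k+\log d)/d$ and $a^2=1/(m+k\rho^2)$, where $K_0\ll K_1\ll K$. Then $\rho\le1/3$, $\|y\|=1$ and $1/d\le a^2\le2/d$.

Consider a round in which all strong features and $j\in[1,k]$ weak features remain. The dimension $d'=m+j$ lies in $[d/2,d]$, and $j\le d'/8$. Thus $A^2=(d'a)^2\in[d/4,2d]$. It follows that $\Gamma+jA^2/d'=O(k+\log d)$, while $B^2\ge K_1(k+\log d)/4$. So (4) holds and a weak feature is selected.

By induction the output is the set of weak features, whose gain is $\rho^2$ times the optimum. If $k=1$ and the budget is $d-1$, the omitted feature is strong. The loss is then $a^2$, while the optimum is $\rho^2a^2$. ∎

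*Proof of Theorem 1.2.* Take $k=1$, $\chi=1$, the same $\rho$, and $a^2=1/(m-\rho^2)$. Then $\|y\|^2=ma^2-b^2=1$, and the eigenvalues are within $\rho/\sqrt m$ of $1$. The weak feature has correlation $b-\rho a=0$ with $y$. Each strong feature has gain $a^2(1-\rho^2/m)^2=(m-\rho^2)/m^2\ge1/d$. Condition (4) holds as before, so the weak feature is selected. ∎

### 3.2 The last feature to be learned

Condition (4) becomes harder to meet as $k$ grows, because identical weak features are learned together. We now give them distinct coefficients. They are then learned one at a time, and we can bound the attention of the last one however many there are.

Let $X=I_d$ and $S=\varnothing$. Signs of the $y_i$ do not affect the attention weights, so assume that

$$1=y_1=\dots=y_m>y_{m+1}>\dots>y_d>y_{d+1}:=0,\qquad \gamma:=\min_{m\le i\le d}(y_i-y_{i+1}),\tag{5}$$

where $1\le m<d$. Up to signs, order and scale, the case $m=1$ covers almost every response.

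**Theorem 3.2 (Bias towards the weakest feature).** *There is an absolute constant $K_2$ for which the following holds. Assume (5), and let $0<\xi\le1$ and $\eta\ge(d/(\gamma\xi))^{K_2}$. The softmax weights converge to limits $\pi_i\ge y_i/(2d)$, and*

$$\pi_d^4\ \ge\ \frac13\sum_{i<d}\Big(\frac{y_d}{y_i}\Big)^2\Big(1-\frac{y_d}{y_i}\Big)\pi_i^4\ -\ \xi.\tag{6}$$

For example, consider the features with $2y_d\le y_i\le3y_d$. Each has a coefficient of at least $2/81$ in (6). For sufficiently large $\eta$, at most 40 of them can receive as much attention as the weakest feature, regardless of $d$.

In the rest of this subsection and in Appendix A.2, we put $\varepsilon=1/\eta$ and fix $0<\delta\le\gamma^2/(12d)$. The letters $c$ and $C$ denote factors $(\delta/d)^{O(1)}$ and $(d/\delta)^{O(1)}$ with absolute exponents. We write $o(1)$ for a term of magnitude at most $C\varepsilon^{1/16}$. We assume that $\varepsilon$ is at most a sufficiently large absolute power of $\delta/d$.

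**Lemma 3.3 (The last stage).** *Under (5), the softmax flow converges, $L\to0$, and $0\le\theta_i\le2d$ at all times. There is a time $s\le C\varepsilon^{-1/2}$ such that:*

1. *$\theta_d(s)=\delta$, $\ \sum_{i<d}g_i(s)^2\le3d\delta$, and $L(s)\le y_d^2/2$;*
2. *for every $i$, we have $p_i\ge c$ on $[s,\infty)$ and $\int_s^\infty|v_i-\mu|\,dt=o(1)$;*
3. *$\int_s^\infty\mu_-\,dt=o(1)$.*

The proof is in Appendix A.2. Both that proof and the next use the identity

$$\tfrac{d}{dt}(\theta_i^3/3)=\beta_iv_i=y_iv_i-\theta_ig_i^2\le y_iv_i.\tag{7}$$

*Proof of Theorem 3.2.* Apply Lemma 3.3 with $\delta=(\gamma\xi/(5d))^2$. Write $\Theta_i=\theta_i(\infty)$ and $\Delta=\int_s^\infty\mu\,dt$. Since $L\to0$, we have $\pi_i=y_i/\Theta_i\ge y_i/(2d)$ and $\Theta_i\ge\gamma$.

By (7) and part 2, $\Theta_d^3\le\delta^3+3y_d\Delta+o(1)$. Equivalently,

$$\Delta\ge\frac{y_d^2}{3\pi_d^3}-\frac{\delta^3}{3y_d}-o(1).\tag{8}$$

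After time $s$ we have $L\le y_d^2/2$, so $y_i-y_d\le\beta_i\le2$. Hence $\beta_i\mu\ge(y_i-y_d)\mu-2\mu_-$. For $i<d$, parts 2 and 3 give

$$\tfrac13\big(\Theta_i^3-\theta_i(s)^3\big)=\int_s^\infty\beta_iv_i\,dt\ge(y_i-y_d)\Delta-o(1).$$

By convexity of $u\mapsto u^{-1/3}$,

$$\frac{y_i}{\theta_i(s)}-\pi_i\ \ge\ y_i\,\frac{\Theta_i^3-\theta_i(s)^3}{3\Theta_i^4}\ \ge\ \Big(1-\frac{y_d}{y_i}\Big)\frac{\pi_i^4}{y_i^2}\,\Delta-o(1).\tag{9}$$

Since $3d\delta\le\gamma^2/4$, part 1 gives $\theta_i(s)\ge\beta_i(s)\ge\gamma/2$ for $i<d$. Therefore

$$\sum_{i<d}\frac{y_i}{\theta_i(s)}=\sum_{i<d}\Big(p_i(s)+\frac{g_i(s)}{\theta_i(s)}\Big)\le1+\frac{4d\sqrt\delta}{\gamma}.$$

Let $Q=\sum_{i<d}(1-y_d/y_i)\pi_i^4/y_i^2$, so that $0\le Q\le\gamma^{-2}$. Summing (9) and applying (8),

$$\pi_d\ \ge\ \frac{Qy_d^2}{3\pi_d^3}-\frac{\delta^3}{3\gamma^3}-\frac{4d\sqrt\delta}{\gamma}-o(1)\ \ge\ \frac{Qy_d^2}{3\pi_d^3}-\xi.$$

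Multiplying by $\pi_d^3\le1$ gives (6). ∎

*Proof of Theorem 1.3.* Give the $k$ features in $S^*$ the coefficient $1$. Give the other features distinct, evenly spaced coefficients in $[\sqrt{7/k},\sqrt{8/k}]\subset(0,1/2]$. They carry at most an $8(d-k)/k^2$ fraction of $\|y\|^2$. Normalizing $y$ changes $\eta$ by a factor of at most $d$, so we may work with this unnormalized response.

Consider a round in which all of $S^*$ and at least one other feature remain. The remaining instance satisfies (5) with $m=k$ and $\gamma\ge1/(6d^{3/2})$. Apply Theorem 3.2 with $\xi=1/(192d^4)$, and let $j$ be the weakest remaining feature. Keeping only the terms of $S^*$ in (6), and using $\pi_1\ge1/(2d)$,

$$\pi_j^4\ \ge\ \frac k3\cdot\frac7k\cdot\frac12\,\pi_1^4-\xi\ \ge\ \frac{13}{12}\,\pi_1^4.$$

By symmetry every feature in $S^*$ has attention $\pi_1$, so none is selected. Induction over the rounds completes the proof. ∎

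### 3.3 Finite training time

For the softmax, Theorems 1.1–1.3 remain true if each round stops at any time $T\ge\mathrm{poly}(d,\eta)$. Indeed, by Step 2 of Appendix A.1 and Lemma 3.3, after polynomial time all attention weights are at least inverse polynomial and all $\theta_i$ are at most polynomial. The eigenvalues of $X^\top X$ lie in $[1/2,2]$. So by (3), $L$ decays exponentially at an inverse polynomial rate, and by (2) so does $\|\dot w\|$. The limiting gaps in attention that we used are at least inverse polynomial, so they appear in polynomial time.

For fixed $T$, the conclusions follow from finitely many strict inequalities. By continuous dependence, they survive sufficiently small changes to the initialization and sufficiently small weight decay. They also hold for gradient descent with sufficiently small steps.

## 4 Conclusion

The guarantees that regularized linear Sequential Attention inherits from OMP cannot be extended to the unregularized softmax algorithm trained to convergence by gradient flow. They already fail on the identity design, where unnormalized masks are optimal. A normalized mask records when a feature was learned as well as how large its coefficient is, and the first effect can dominate.

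Several questions remain. Does Theorem 1.3 hold with both $\eta=1$ and $\|y\|=1$? What is the exact worst-case ratio on orthonormal designs? Our constants are large and we report no experiments, so the size of the effect on real data is also open. Finally, our proofs do not cover adaptive optimizers, short warm-started rounds, or the nonsmooth $\ell_1$-normalized mask.

## A Proofs deferred from Section 3

### A.1 Proof of Lemma 3.1

By symmetry, features in the same group evolve identically. Let $x,p,g$ be the weight, attention and negative gradient of a strong feature. Let $z,q,h$ be those of a weak feature. With $r=q/p$, we have $p=1/(m+kr)$, $\dot x=pg$, $\dot z=qh$ and

$$g=(a-px)-\chi\frac{\rho k}{m}(b-qz),\qquad h=(b-qz)-\chi\rho(a-px).\tag{10}$$

For the softmax, (2) gives $\frac{d}{dt}\log r=\eta d\,pq\,(zh-xg)$. For the $\ell_2$-normalized mask, $\|w\|^2=d$ is conserved and $\dot w_i=(2\eta/d)w_i(v_i-\mu)$, so $\frac{d}{dt}\log r=(4\eta/d)(zh-xg)$. In both cases

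$$\psi(r)\,\dot r=\eta q\,(zh-xg)=\eta\,(z\dot z-r\,x\dot x),\tag{11}$$

with $\psi(r)=\frac{m+kr}{d\cdot r}$ and $\psi(r)=\frac{d}{4(m+kr)}$, respectively. Both satisfy $\psi(r)\le1/r$ for $r\le1$ and $\psi(r)\le1$ for $r\ge1$. Put $\Psi(r)=\int_1^r\psi$.

**Step 1: $g,h>0$ for $t>0$.** Initially $g=a(1-\chi\rho^2k/m)>a/2$ and $h=(1-\chi)b$. If $\chi=1$, then $\dot h(0)=\rho p^2g>0$. So the claim holds for small $t$.

Consider a first positive time at which it fails. The two gradients cannot both vanish, since an equilibrium is not reached in finite time. If $g=0<h$, then $\dot x=0$, $\dot z>0$ and $\dot r>0$. Thus $px$ has negative derivative and $qz$ has positive derivative. By (10), $\dot g>0$, which is impossible at a first zero. The case $h=0<g$ is symmetric.

Hence $x$ and $z$ increase. The linear system (10) has an entrywise nonnegative inverse, so $px\le a$ and $qz\le b$. It follows that $h\le b$ and $a-px\le g+ka/m$. Since $1/p\ge m$,

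$$x\ge m(a-g)-ka.\tag{12}$$

**Step 2: convergence.** When $r\le1$, we have $1/d\le p\le2/d$ and $x\le A$. When $r\ge1$, we have $q\ge1/d$ and $z\le B$.

For the softmax, $\frac{d}{dt}(1/r)\le2\eta x\dot x$ in the first case and $\dot r\le\eta d\,z\dot z$ in the second. Integrating from the most recent time at which $r=1$ gives

$$(1+\eta A^2)^{-1}\le r\le1+\eta dB^2.$$

For the $\ell_2$-normalized mask, the corresponding bounds are $-\frac{d}{dt}\log r\le4\eta x\dot x$ and $\frac{d}{dt}\log r\le4\eta z\dot z$. They give $-2\eta A^2\le\log r\le2\eta B^2$.

For both masks, $p$ and $q$ are therefore bounded away from zero, and $x$ and $z$ are bounded. Since $X^\top X$ is positive definite, (3) shows that $L$ decays exponentially. So do all velocities, and the flow converges with $px\to a$ and $qz\to b$. Moreover,

$$\Psi(r(t))\ge-\eta\Gamma\quad\text{for all }t.\tag{13}$$

For the softmax this follows from $\log(1+\eta A^2)\le\eta\log(1+A^2)$. For the other mask it follows from $\Psi\ge-1$.

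Now suppose, for a contradiction, that $r(\infty)\le2$. Then

$$x(\infty)\le(m+2k)a\le2A,\qquad z(\infty)\ge B/2.\tag{14}$$

**Step 3: the strong features are fitted while $z$ is small.** As $t\downarrow0$, the ratio $zh/(xg)$ tends to $h(0)^2/g(0)^2\le4\rho^2<1/2$. Let $t_0$ be the first positive time at which $zh=xg/2$.

Before $t_0$, equation (11) gives $\psi(r)\dot r\le-\eta rx\dot x/2$. Hence $r\le1$ and $\dot r\le-r^2x\dot x/2$, so $1/r\ge1+x^2/4$. Also $z\dot z\le rx\dot x/2$. Integrating,

$$z^2/2\le\log(1+x^2/4)\le\Gamma.$$

For $K_0>32$, this gives $z\le\sqrt{2\Gamma}<B/4$ up to time $t_0$. By (14), $t_0$ is finite.

Suppose that $g\ge a/2$ throughout $[0,t_0]$. Then $h\le2\rho g$ there, so $\dot z\le2\rho\dot x$ and $z\le2\rho x$. This gives $zh\le4\rho^2xg<xg/2$ at $t_0$, which is false. So $g<a/2$ at some time in $[0,t_0]$. By (12) and monotonicity of $x$, we get $x(t_0)\ge ma/2-ka\ge ma/4$.

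At time $t_0$ we therefore have $mg=2mzh/x\le8\rho\sqrt{2\Gamma}$. Combining (12) and (14),

$$x(\infty)-x(t_0)\le3ka+8\rho\sqrt{2\Gamma}.\tag{15}$$

**Step 4: the weak features overtake.** Let $t_1>t_0$ satisfy $z(t_1)=B/4$. After $t_1$ we have $q\le b/z\le4/d$. Hence $p=(1-kq)/m\ge1/(2d)$ and $r\le8$. Integrating (11) and using (14) and (15),

$$\Psi(r(\infty))-\Psi(r(t_1))\ \ge\ \eta\Big(\frac{3B^2}{32}-\frac{48kA^2}{d}-128B\sqrt{2\Gamma}\Big).$$

By (13) and $\Psi(2)\le1$, the left side is at most $2\eta\Gamma$. This contradicts (4) when $K_0$ is large enough. ∎

### A.2 Proof of Lemma 3.3

Here $g_i=y_i-p_i\theta_i$. Since $\dot\theta_i>0$ whenever $\theta_i=0$, we have $\theta_i\ge0$ and $g_i\le y_i\le1$. The first $m$ coordinates evolve identically. Define

$$E(t)=\varepsilon\int_0^t\|\dot w\|_1=\sum_i\int_0^tp_i|v_i-\mu|.$$

By (3) and Cauchy–Schwarz,

$$E(t')-E(t)\le\sqrt{\varepsilon d\,(t'-t)L(t)}\qquad(t\le t').\tag{16}$$

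Let $M=3d^2$, and let $\tau$ be the first time at which $\|\theta\|=M$ or $E=\varepsilon^{1/8}$. We work up to time $\tau$, and show in Step 5 that $\tau=\infty$.

Let $\sigma_n$ be the first time at which $\theta_n=\delta$, with the conventions $\sigma_{d+1}=\infty$ and $\theta_{d+1}=0$. For $m\le n\le d$ with $\sigma_n<\tau$, *stage $n$* is the interval $J_n=[\sigma_n,\sigma_{n+1}\wedge\tau]$.

**Step 1: small features keep their order.** Fix $m\le n<j\le d$. On $[0,\sigma_n]$ we have $g_n\ge y_n-\delta\ge g_j+\gamma/2$ and $g_n>0$. With $Z=\sum_ie^{w_i}$, equation (2) gives

$$\varepsilon\,\tfrac{d}{dt}\big(e^{-w_j}-e^{-w_n}\big)=(v_n-v_j)/Z.$$

We have $\theta_n>\theta_j$ just after time $0$. As long as this holds, $v_n-v_j\ge\gamma\theta_j/2\ge0$. Hence $p_n\ge p_j$, and so $\dot\theta_n>\dot\theta_j$. The inequality therefore persists:

$$\theta_j\le\theta_n\quad\text{and}\quad p_j\le p_n\qquad\text{on }[0,\sigma_n].\tag{17}$$

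In particular $\sigma_m\le\dots\le\sigma_d$. On $[0,\sigma_n]$, every $j\ge n$ has $g_j\ge\gamma/2$ and $v_j\ge0$, and $\theta_j$ increases.

For $n<d$, on the same interval,

$$\tfrac{d}{dt}(\theta_{n+1}^2/2)\le p_{n+1}\theta_{n+1}\le\tfrac2\gamma\,p_{n+1}(v_n-v_{n+1})\le\tfrac2\gamma\,\dot E.$$

Consequently,

$$\theta_{n+1}=o(1)\qquad\text{on }[0,\sigma_n\wedge\tau].\tag{18}$$

**Step 2: features are learned one at a time.** We use the same three thresholds in every stage:

$$\alpha=\frac{\gamma\delta^2}{8M},\qquad\delta_1=\frac{\alpha}{4d},\qquad\delta_2=\frac{\delta_1}{2}\sqrt{\alpha/d}.$$

First, starting to learn a feature lowers the loss by a definite amount. Suppose that $t\le\sigma_n<\tau$ and $\theta_n(t)\le\delta/2$. On $[t,\sigma_n]$ we have $p_n\le2\|\dot\theta\|/\gamma$ and $|\mu|=|\langle\theta,\dot\theta\rangle|\le M\|\dot\theta\|$. By (3),

$$\frac{3\delta^2}{8}\le\int_t^{\sigma_n}p_nv_n\le\varepsilon^{1/8}+\frac{2M}{\gamma}\big(L(t)-L(\sigma_n)\big).$$

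Thus

$$L(\sigma_n)\le L(t)-\alpha.\tag{19}$$

Next let $\Lambda_n=\frac12\sum_{j>n}y_j^2$. On $[0,\sigma_{n+1}]$, (17) gives $0\le\beta_j\le\theta_{n+1}\le\delta$ for $j>n$. Hence

$$2(L-\Lambda_n)\le\sum_{i\le n}g_i^2\le2(L-\Lambda_n)+2d\,\theta_{n+1}.\tag{20}$$

We prove by induction on $n\ge m$ that, whenever $\sigma_n<\tau$:

- **(a)** if $n>m$, then $L(\sigma_n)\le\Lambda_{n-1}-\alpha/2$;
- **(b)** $\beta_i\ge\delta_1$ on $J_n$ for every $i\le n$.

Statement (a) is vacuous for $n=m$. We assume (a) for $n$ and derive (b) for $n$ and (a) for $n+1$.

Consider a time in $J_n$ at which $\theta_{n+1}\le\delta_1$. If $n>m$, then (a) and (20) give $\sum_{i\le n}g_i^2\le y_n^2-\alpha/2$. So $g_i\le y_n-\alpha/4$ and $\beta_i\ge\alpha/4$ for $i\le n$. If $n=m$, then (19) with $t=0$ and (20) give $mg_1^2\le m-\alpha$, so $\beta_1\ge\alpha/(2m)$. In either case, at such a time,

$$\beta_i\ge\delta_1,\qquad\theta_i\ge\delta_1,\qquad p_i\ge\delta_1/M\qquad(i\le n).\tag{21}$$

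This proves (b) for $n=d$.

For $n<d$, let $t_*$ be the first time $t\ge\sigma_n$ with $L(t)\le\Lambda_n+\alpha/2$, or $\infty$ if there is none. Consider a time in $J_n$ before $t_*$ at which $\theta_{n+1}\le\delta_2$. By (20) and (21), some $i\le n$ has $|v_i|\ge\delta_1\sqrt{\alpha/d}=2\delta_2$. Also $0\le v_{n+1}\le\delta_2$. Therefore

$$\delta_2\,\dot\theta_{n+1}\le p_{n+1}|v_i-v_{n+1}|\le|v_i-\mu|+p_{n+1}|v_{n+1}-\mu|\le(M/\delta_1)\,\dot E.$$

Together with (18), this shows that $\theta_{n+1}$ stays $o(1)$, and never reaches $\delta_2$, up to time $t_*\wedge\tau$. So (21) holds up to that time.

On the rest of $J_n$, (20) gives $\sum_{i\le n}g_i^2\le\alpha+2d\delta\le\gamma^2/4$, so $\beta_i\ge\gamma/2\ge\delta_1$. This proves (b). If $\sigma_{n+1}<\tau$, then $t_*<\sigma_{n+1}$ and $\theta_{n+1}(t_*)\le\delta/2$. Applying (19) to feature $n+1$ at time $t_*$ proves (a) for $n+1$.

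By (b), throughout $J_n$ and for all $i\le n$,

$$c\le\theta_i\le C,\qquad p_i\ge c,\qquad|v_i-\mu|\le C\dot E.\tag{22}$$

**Step 3: the variation of $U$.** On $J_n$, define $V=\sum_{i\le n}y_i/\theta_i-1$ and $q=\sum_{j>n}p_j$. Direct computation gives

$$\sum_{i\le n}\frac{v_i}{\theta_i^2}=V+q,\qquad\dot V=-\sum_{i\le n}\frac{y_ip_i}{\theta_i^3}\,v_i.$$

By (22), there are functions $\kappa_1,\kappa_2$ with values in $[c,C]$ such that

$$|\mu-\kappa_1(V+q)|\le C\dot E,\qquad|\dot V+\kappa_2\mu|\le C\dot E.$$

Hence $\mu_-\le C(V_-+\dot E)$, and $\frac{d}{dt}V_-\le-cV_-+C(q+\dot E)$ almost everywhere. Also $V(\sigma_n)\ge y_n/\delta-1>0$. Integrating,

$$\int_{J_n}\mu_-\le C\Big(\varepsilon^{1/8}+\int_{J_n}q\Big).\tag{23}$$

For $n=d$ we have $q=0$, so this is $o(1)$. For $n<d$, the bound $p_j\le2\dot\theta_j/\gamma$ for $j>n$ gives $\int_{J_n}q\le2d\delta/\gamma\le1$. On $[0,\sigma_m]$ we have $\mu\ge0$. Since $\int_0^t\mu=U(t)\le M^2/2$, we conclude that

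$$\int_0^\tau|\mu|\le C.\tag{24}$$

**Step 4: the length of a stage.** On $[0,\sigma_m]$, (17) gives $p_m\ge1/d$. So $\dot\theta_m\ge1/(2d)$ and $\sigma_m\le2d\delta$.

For $m\le n<d$, let $G=(p_1\cdots p_n)^{1/n}\le1$ and $Y=\varepsilon G/p_{n+1}$. Since the logits sum to zero, $\log(Y/\varepsilon)=-w_{n+1}-\frac1n\sum_{j>n}w_j$. On $[0,\sigma_{n+1}]$, Step 1 gives

$$\dot Y=G\Big(\mu-v_{n+1}+\frac1n\sum_{j>n}\frac{p_j}{p_{n+1}}(\mu-v_j)\Big)\le d\,|\mu|-Gv_{n+1}.$$

By (24) and $Y(0)=\varepsilon$,

$$Y(t)+\int_0^tGv_{n+1}\le C\qquad(t\le\sigma_{n+1}\wedge\tau).$$

Both terms are nonnegative, and $G\ge c$ on $J_n$ by (22). The bound on $Y$ gives $p_{n+1}\ge c\varepsilon$ on $J_n$. Hence $\theta_{n+1}(t)$ and $v_{n+1}(t)$ are at least $c\varepsilon(t-\sigma_n)$ there. The bound on the integral then gives $c\varepsilon|J_n|^2\le C$. Summing over the stages,

$$\sigma_d\wedge\tau\le C\varepsilon^{-1/2}.\tag{25}$$

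**Step 5: $\tau=\infty$.** By (16) and (25), $E(\sigma_d\wedge\tau)\le C\varepsilon^{1/4}$. On $J_d$, (3) and (22) give $\dot L\le-cL$. Summing (16) over unit intervals shows that $E$ grows by at most $C\varepsilon^{1/2}$ on $J_d$. Thus $E\le C\varepsilon^{1/4}<\varepsilon^{1/8}$ up to time $\tau$.

For $\sigma_i\le t\le\tau$, (7) and (22) give

$$\theta_i(t)^3\le\delta^3+3y_i\big(U(t)-U(\sigma_i)\big)+o(1)\le1+3U(t).$$

The bound $\theta_i^3\le1+3U$ is trivial before $\sigma_i$. So $\|\theta\|_\infty^3\le1+\frac{3d}{2}\|\theta\|_\infty^2$, which forces $\|\theta\|_\infty\le2d$ and $\|\theta\|<M$. Neither condition defining $\tau$ is ever met, and so $\tau=\infty$.

Now take $s=\sigma_d$, which is at most $C\varepsilon^{-1/2}$ by (25). After time $s$ the loss decays exponentially. Since $\theta$ is bounded, all velocities do too, and the flow converges. Part 1 of the lemma follows from (a) with $n=d$ and (20) with $n=d-1$. Part 2 follows from (22), and part 3 from (23). ∎
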